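# Self-normalized Deviations of Stochastic Gradient Langevin Dynamics without Mixing Constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dai, Fan and Lu normalize the empirical average of stochastic gradient Langevin dynamics (SGLD) by means of the solution of Stein's equation, and compare its tail with the normal tail for runs much longer than the mixing time. We ask how large this statistic can be when the run may be shorter. For its small step-size limit $W$ we prove $\mathbb E e^{\gamma W^2/2}\le 73(1-\gamma)^{-3/2}$ for $0\le\gamma<1$, whatever the loss, temperature, dimension, test function and run length. The exponent $3/2$ is exact: for every one-dimensional loss, $W$ can be made to converge to the chi law with three degrees of freedom. We also show that the worst-case ratio to the normal tail is $x^2$, up to a factor $\ln x$, and give a bound at positive step size whose error is polynomial in the inverse temperature.

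## 1. Introduction

Let $\psi(\omega,\zeta)$ be a possibly nonconvex loss on $\mathbb R^d$ with random input $\zeta$, and let $P=\mathbb E\psi(\cdot,\zeta)$. The SGLD algorithm [17] with step size $\eta$ and temperature $\delta$ is
$$\omega_k=\omega_{k-1}-\eta\nabla\psi(\omega_{k-1},\zeta_k)+\sqrt{\eta\delta}\,\xi_k. \tag{1.1}$$
Here the $\zeta_k$ are copies of $\zeta$, the $\xi_k$ are standard normal vectors, and all are independent. Write $\pi_\eta$ for its invariant law and $\Pi_\eta(h)=m^{-1}\sum_{k<m}h(\omega_k)$.

Dai, Fan and Lu [4] approximate (1.1) by the diffusion with generator
$$\mathcal L_\eta g=-\nabla P\cdot\nabla g+\tfrac12\operatorname{Tr}\big((\eta\Sigma+\delta I_d)\nabla^2g\big),\qquad \Sigma(x)=\operatorname{Cov}\nabla\psi(x,\zeta).$$
Let $\mu_\eta$ be the invariant law of this diffusion, and let $f_\eta$ solve Stein's equation $\mathcal L_\eta f_\eta=h-\mu_\eta(h)$. Their statistic is
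$$\mathcal W_\eta=\frac{\sqrt{m\eta}\,\big(\Pi_\eta(h)-\mu_\eta(h)\big)}{\sqrt{\delta\,\Pi_\eta(|\nabla f_\eta|^2)}}. \tag{1.2}$$
Their main theorem compares $\mathbb P(\mathcal W_\eta>x)$ with $1-\Phi(x)$ when $m\eta\to\infty$ and $m=o(\eta^{-2})$. There are related Cramér-type theorems for the Euler–Maruyama scheme [9, 13], the Milstein scheme [3] and weakly dependent sequences [12].

The constants in these theorems depend on a rate of mixing. If $P$ has several wells, the mixing time is exponential in $1/\delta$, and a feasible run may never leave its first well. Then $\Pi_\eta(h)$ is far from its target, and the normalizer is typically far below its mean. Both effects seem to make (1.2) large. We therefore ask: *does (1.2) have a tail bound that involves no mixing constant at all, and if so, what is the worst tail?*

Existing concentration inequalities do not answer this. They use $\|\nabla f\|_\infty$ in place of the empirical normalizer [11], or rely on functional inequalities, resolvent bounds or regeneration [2, 10, 18]. The closest general result is the following. Let $S$ and $\sqrt V$ be the continuous-time numerator and denominator, defined in (2.2). The decomposition of Lyons and Zheng [14] gives $\mathbb Ee^{\lambda S-\lambda^2V/2}\le1$ for all real $\lambda$. From such an inequality, de la Peña, Klass and Lai [6] bound $S/\sqrt{V+(\mathbb E\sqrt V)^2}$, and also ratios with an extra logarithm or iterated logarithm of $V$ in the denominator. That inequality alone does not even imply tightness of $S/\sqrt V$. For instance, it holds for a Brownian motion stopped at the first $t\ge1$ with $B_t\ge x\sqrt t$.

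We show that for a stationary Langevin diffusion the denominator needs no correction, and that the worst case is described by the chi law with three degrees of freedom. To our knowledge both statements are new. We then transfer them to (1.1).

Our proof starts from the method of mixtures used in [6], but we integrate against the infinite scale-invariant measure $d\theta/\theta$. Two facts make the integral converge. A killed semigroup applied to the constant $1$ is a positive supersolution, and this yields a Hardy inequality. Stationarity then makes the resulting bounds summable over all scales. The ground-state identity and the exponential weights that we use are classical tools for Schrödinger operators [1]. The extremal examples come from the Ray–Knight theorem.

Section 2 states the results, Section 3 collects the lemmas, and Section 4 deduces the theorems. Sections 5 and 6 prove the two main lemmas, and the appendices prove the others.

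Throughout, $\varphi$ and $\Phi$ are the density and distribution function of a standard normal variable $N$. The variable $\chi_3$ has density $2w^2\varphi(w)$ on $w>0$, so that
$$\mathbb Ee^{\gamma\chi_3^2/2}=(1-\gamma)^{-3/2},\qquad \mathbb P(\chi_3>x)\asymp(1+x)e^{-x^2/2}\asymp(1+x^2)(1-\Phi(x)).$$
The class of 1-Lipschitz functions is $\mathrm{Lip}_1$. The letter $C$ denotes an **absolute** constant, which may change between occurrences.

## 2. Diffusion limit and main results

We keep the structural assumption of [4] and weaken its sub-Gaussian assumption.

**Assumption 2.1.** There are $L,K_1>0$ and $K_2\ge0$ such that, for all $x,y,z$,
$$|\nabla\psi(x,z)-\nabla\psi(y,z)|\le L|x-y|,$$
$$(x-y)\cdot(\nabla\psi(x,z)-\nabla\psi(y,z))\ge K_1|x-y|^2-K_2.$$

**Assumption 2.2.** $\mathbb E|\nabla\psi(0,\zeta)|^4<\infty$.

Both assumptions are in force throughout. For small $\eta$, the chain and the diffusion are exponentially ergodic. For $h\in\mathrm{Lip}_1$, Stein's equation has a $C^2$ solution $f_\eta$ of at most quadratic growth, unique up to a constant. It is minus the time integral of the semigroup applied to $h-\mu_\eta(h)$. These standard facts hold also for $\eta=0$; see [4, Lemmas 3.2 and 3.3].

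Put $\mathcal L=\mathcal L_0$ and $\mu=\mu_0\propto e^{-2P/\delta}$, and consider
$$dX_t=-\nabla P(X_t)\,dt+\sqrt\delta\,dB_t. \tag{2.1}$$
For $f\in C^2(\mathbb R^d)$ let $\Gamma=\delta|\nabla f|^2$ and
$$S_T=\int_0^T\mathcal Lf(X_t)\,dt,\qquad V_T=\int_0^T\Gamma(X_t)\,dt,\qquad W_T=\frac{S_T}{\sqrt{V_T}}. \tag{2.2}$$
We have $\nabla^2f=0$, and hence $\mathcal Lf=0$, almost everywhere on $\{\nabla f=0\}$. So $S_T=0$ almost surely on $\{V_T=0\}$, and we set $W_T=0$ there. When a test function $h$ is given, we take $f=f_0$.

**Theorem 2.3.** *Let $X_0\sim\mu$. For all $d,P,\delta$, all $f\in C^2(\mathbb R^d)$ and all $T>0$:*

*(i) $\mathbb Ee^{\gamma W_T^2/2}\le73(1-\gamma)^{-3/2}$ for $0\le\gamma<1$;*

*(ii) $\mathbb P(|W_T|>x)\le C\ln(2+x)\,\mathbb P(\chi_3>x)$ for $x\ge0$.*

For example, (i) with $\gamma=22/25$ gives $\mathbb P(|W_T|>5)<0.03$ in every model and at every time.

The next theorem shows that $\chi_3$ actually occurs. It also describes a run that is too short to cross a barrier.

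**Theorem 2.4.** *Let $d=1$ and $X_0\sim\mu$.*

*(i) For every $P$ and $\delta$ there are compactly supported test functions $h_T\in\mathrm{Lip}_1$ such that $W_T\Rightarrow\chi_3$ as $T\to\infty$.*

*(ii) Suppose that $P$ has exactly two global minimizers $x_-<x_+$, near which it is $C^2$, and that $P''(x_\pm)>0$. Let $x_*$ maximize $P$ on $[x_-,x_+]$. Fix $h\in\mathrm{Lip}_1$ with $h(x_+)>h(x_-)$. If*
$$\delta\to0,\qquad T\to\infty,\qquad\limsup\delta\ln T<2\big(P(x_*)-P(x_+)\big),$$
*then $W_T\Rightarrow\epsilon|N|$. Here $\epsilon$ is an independent sign, and the probabilities $p_\pm=\mathbb P(\epsilon=\pm1)$ are proportional to $P''(x_\pm)^{-1/2}$.*

By part (i) and Fatou's lemma, Theorem 2.3(i) is optimal for every $\gamma$, up to the factor 73. In part (ii) the time average is inconsistent, and the normal approximation fails unless $p_+=p_-$. Nevertheless, two-sided normal intervals have the correct limiting coverage.

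We now return to the algorithm. Call $h\in\mathrm{Lip}_1$ *nondegenerate* if $\{h=\mu(h)\}$ has Lebesgue measure zero.

**Theorem 2.5.** *Let $\omega_0\sim\pi_\eta$, let $h$ be nondegenerate, and let $m=\lceil T/\eta\rceil$. Then $\mathcal W_\eta\Rightarrow W_T$ as $\eta\to0$. Moreover, for $x\ge0$,*
$$\mathbb P(\chi_3>x)\le\sup\,\limsup_{\eta\to0}\mathbb P(|\mathcal W_\eta|>x)\le C\ln(2+x)\,\mathbb P(\chi_3>x). \tag{2.3}$$
*The supremum is over all dimensions, all losses satisfying Assumptions 2.1 and 2.2, all $\delta,T>0$ and all nondegenerate $h$.*

The step size need not be exponentially small if we center at $\mu(h)$ and enlarge the normalizer slightly. For $0<\varepsilon\le1$ put
$$Y_\varepsilon(y)=\varepsilon^2+\sup_z|\nabla f_0(z)|^2e^{-|y-z|/\varepsilon},\qquad 
\mathcal W_{\eta,\varepsilon}=\frac{\sqrt{m\eta}\,(\Pi_\eta(h)-\mu(h))}{\sqrt{\delta\,\Pi_\eta(Y_\varepsilon)}}.$$
The gradient $\nabla f_0$ is bounded by [7], so $Y_\varepsilon\downarrow|\nabla f_0|^2$ as $\varepsilon\downarrow0$.

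Let $M$ be an upper bound for $\delta$, $\mathbb E|\omega_0|^4$ and $\mathbb E|\nabla\psi(0,\zeta)|^4$. Below, $\eta_0$, $c_1$ and $C_1$ are positive constants depending only on $d,L,K_1,K_2,M$.

**Theorem 2.6.** *Suppose that the law of $\omega_0$ is at most $\kappa\mu$. For all $h\in\mathrm{Lip}_1$, $\eta\le\eta_0$, $m\ge1$, $0<\varepsilon\le1$ and $x\ge0$,*
$$\mathbb P\big(|\mathcal W_{\eta,\varepsilon}|>e^\varepsilon x+\varepsilon\big)\le C\kappa\ln(2+x)\,\mathbb P(\chi_3>x)+\frac{C_1\sqrt m\,\eta}{\delta\varepsilon^4}.$$

**Remark 2.7.** Neither reversibility nor stationarity can be dropped from Theorem 2.3. Take $P=|x|^2/2$ and $\delta=1$.

- For $d=2$, add the drift $c(-x_2,x_1)$, which preserves $\mu$. Take $f=x_1$ and $T=\pi/c$. As $c\to\infty$, we have $V_T=T\to0$ but $S_T\to-2X_0^{(1)}$.
- For $X_0=0$ and $f=|x|^2$, both $S_T/d$ and $V_T/d$ have positive limits as $d\to\infty$. Hence $W_T$ is of order $\sqrt d$.

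**Remark 2.8.** The classical distribution-free bound for self-normalized sums [8] rests on sign symmetry, and Theorem 2.4 shows that $W_T$ has none. We do not know whether the logarithm in (2.3) can be removed. Theorem 2.3(i) has no such loss.

## 3. Auxiliary lemmas

A path of $X$ on $[0,T]$ is bounded. By a cutoff and Fatou's lemma, it suffices to prove Theorem 2.3 for nonzero $f\in C_c^2$. We assume this in the proof of that theorem and in Lemmas 3.1 and 3.2. Then $\mathcal Lf$ and $\Gamma$ are bounded.

Write $D=\sqrt\delta\,\nabla$ and $(v,w)=\int vw\,d\mu$, and let $\|\cdot\|$ be the norm of $L^2(\mu)$. The operator $\mathcal L$ is self-adjoint, and $-(\mathcal Lv,w)=\frac12\int Dv\cdot Dw\,d\mu$. For $\theta>0$ let $H=-\mathcal L+\theta\Gamma$. Its quadratic form on $H^1(\mu)$ and the dual norm are
$$H[w]=\tfrac12\|Dw\|^2+\theta\|wDf\|^2,\qquad\|F\|_*=\sup\{|(F,w)|:H[w]\le1\}.$$
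Define
$$u(t)=e^{-tH}1,\qquad n_\theta(t)=\sqrt\theta\,\|u(t)Df\|.$$
By the Feynman–Kac formula, $u(t)(x)=\mathbb E_xe^{-\theta V_t}$.

**Lemma 3.1.** *For all $t,\theta>0$,*
$$\|\theta\Gamma u(t)\|_*\le n_\theta(t),\qquad\big\|\sqrt{2\theta}\,(\mathcal Lf)u(t)\big\|_*\le3n_\theta(t). \tag{3.1}$$
*Moreover,*
$$\int_0^\infty n_\theta(t)^2\,\frac{d\theta}\theta\le\frac1t. \tag{3.2}$$

Section 5 contains the proof. We use the lemma through the following decomposition. Let $J$ be a bounded, possibly complex function, and put $G=H-J$ and $F(t)=Ju(t)$. The Feynman–Kac formula and two applications of Duhamel's formula give
$$\begin{aligned}\mathbb Ee^{\int_0^TJ(X_t)dt-\theta V_T}={}&\mathbb Ee^{-\theta V_T}+\int_0^T(u(T-t),F(t))\,dt\\&+\iint_{\triangle}\big(F(s),e^{-(T-s-t)G}F(t)\big)\,ds\,dt,\end{aligned} \tag{3.3}$$
where $\triangle=\{s,t>0:s+t<T\}$.

For the tail bound, put
$$q=\sqrt{2\theta}\,\mathcal Lf-\theta\Gamma,\qquad A_t=\int_0^tq(X_s)\,ds=\sqrt{2\theta}\,S_t-\theta V_t.$$
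Fix once and for all a smooth function $\phi$ that is positive on $(0,1)$ and zero elsewhere. For $b\ge2$ and $k\in\{0,1,2\}$ define
$$\Psi(a)=(\phi*\phi)(a-b),\qquad\mathcal K_k(r)F(x)=\mathbb E_x\big[\Psi^{(k)}(A_r)F(X_r)\big].$$

**Lemma 3.2.** *For real $F,\tilde F\in L^2(\mu)$ and $r>0$,*
$$|(\tilde F,\mathcal K_k(r)F)|\le Cb^2e^{-b}r^{-1}\|\tilde F\|_*\|F\|_*. \tag{3.4}$$
*For bounded measurable maps $F,\tilde F$ from $[0,T]$ to real $L^2(\mu)$,*
$$\Big|\iint_\triangle(\tilde F(s),\mathcal K_k(T-s-t)F(t))\,ds\,dt\Big|\le Ce^{-b}\Big(\int_0^T\|\tilde F\|_*^2\Big)^{1/2}\Big(\int_0^T\|F\|_*^2\Big)^{1/2}. \tag{3.5}$$

This lemma is proved in Section 6.

The next two lemmas concern $d=1$ and are proved in Appendix A. Let $(\ell_y)_{y\in\mathbb R}$ be the local times of a standard Brownian motion, stopped when its local time at zero reaches 1. By the Ray–Knight theorem [16, Theorem XI.2.3], each of $(\ell_y)_{y\ge0}$ and $(\ell_{-y})_{y\ge0}$ is a squared Bessel process of dimension zero started at 1. In particular, $(\ell_y)_{y\ge0}$ is a martingale with $d\langle\ell\rangle_y=4\ell_y\,dy$, and it is eventually absorbed at zero.

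**Lemma 3.3.** *Let $\rho$ be the density of $\mu$. For $x_0\in\mathbb R$ and $p_0>0$ put*
$$\sigma(x)=\frac{p_0}{\delta T}\int_{x_0}^x\frac{dz}{\rho(z)},\qquad\nu=p_0^{-1}\,\mu\circ\sigma^{-1}.$$
*For any initial law there is a random continuous function $\ell^T$ of compact support such that, whenever $f'=g(\sigma)\sigma'$ with $g\in C^1$,*
$$S_T=\frac12\int g'(y)\ell_y^T\,dy,\qquad V_T=\int g(y)^2\ell_y^T\,dy. \tag{3.6}$$
*Suppose that, along a sequence of parameters and initial laws, $\sigma(X_0)\to0$ in probability and $\nu$ converges vaguely to the unit mass at $0$. Then the $\ell^T$ can be realized so that, almost surely, they converge uniformly to $\ell$ and are supported in a common compact set.*

For bounded $g$ of compact support in $[0,\infty)$, put
$$S(g)=-\frac12\int_0^\infty g\,d\ell,\qquad V(g)=\int_0^\infty g^2\ell\,dy,\qquad W(g)=\frac{S(g)}{\sqrt{V(g)}},$$
with the convention $0/0=0$.

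**Lemma 3.4.** *There are $g_n\in C_c^\infty(0,\infty)$ with $W(g_n)\Rightarrow\chi_3$ and $\mathbb P(V(g_n)=0)\to0$.*

The last two lemmas compare (1.1) with (2.1) and are proved in Appendix B.

**Lemma 3.5.** *Let $\eta\le\eta_0$, and let $X_0$ have the law of $\omega_0$. Put $O_k=\sup_{k\eta\le t\le(k+1)\eta}|X_t-X_{k\eta}|$. Then*
$$\mathbb EO_k^4\le C_1(\eta^4+\eta^2\delta^2),\qquad d_{\rm TV}\big((\omega_k)_{k\le m},(X_{k\eta})_{k\le m}\big)\le C_1\sqrt m\,\eta/\delta.$$

**Lemma 3.6.** *Fix $\psi,\delta,h$, and let $\eta\to0$. The stationary process $t\mapsto\omega_{\lfloor t/\eta\rfloor}$ converges in law, locally uniformly in $t$, to the stationary solution of (2.1). Also $\mu_\eta(h)\to\mu(h)$, and $\nabla f_\eta\to\nabla f_0$ locally uniformly.*

## 4. Proofs of the main results

**Proof of Theorem 2.3(i).** Fix $0<r<1$, and apply (3.3) with $J=\pm r\sqrt{2\theta}\,\mathcal Lf$. Integration by parts gives
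$$|(Jw,w)|=r\sqrt{2\theta}\,\Big|\int w\,Df\cdot Dw\,d\mu\Big|\le rH[w].$$
Hence $G\ge(1-r)H$. By (3.1),
$$\|G^{-1/2}F(t)\|^2\le\frac{9r^2}{1-r}\,n_\theta(t)^2. \tag{4.1}$$

For $\alpha,v>0$, Chebyshev's inequality for an increasing and a decreasing function gives
$$\int_0^ve^{-\alpha(v-t)}t^{-1/2}dt\le\frac1v\int_0^ve^{-\alpha(v-t)}dt\int_0^vt^{-1/2}dt\le\frac2{\alpha\sqrt v}.$$
Any scalar function $z$ satisfies $2|z(s)z(t)|\le\sqrt{s/t}\,|z(s)|^2+\sqrt{t/s}\,|z(t)|^2$. Therefore
$$\iint_\triangle e^{-\alpha(T-s-t)}|z(s)z(t)|\,ds\,dt\le\frac2\alpha\int_0^T\sqrt{\frac t{T-t}}\,|z(t)|^2dt.$$
By the spectral theorem for $G$, the last term of (3.3) is thus at most
$$2\int_0^T\sqrt{\frac t{T-t}}\,\|G^{-1/2}F(t)\|^2dt.$$

Average (3.3) over the two signs of $J$. The linear terms cancel, and (4.1) yields
$$\mathbb E\big[(\cosh(r\sqrt{2\theta}\,S_T)-1)e^{-\theta V_T}\big]\le\frac{18r^2}{1-r}\int_0^T\sqrt{\frac t{T-t}}\;n_\theta(t)^2dt.$$
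Now integrate against $d\theta/\theta$. On the left we expand the hyperbolic cosine. On the right we use (3.2) and $\int_0^T(t(T-t))^{-1/2}dt=\pi$. The result is
$$\sum_{k\ge1}a_kr^{2k}\,\mathbb EW_T^{2k}\le\frac{18\pi r^2}{1-r},\qquad a_k=\frac{2^k(k-1)!}{(2k)!}. \tag{4.2}$$

It remains to compare coefficients. We have
$$\frac1{2^kk!}=a_k\,k\binom{2k}k4^{-k}\le a_k\sqrt{k/\pi}.$$
For $0<\gamma<1$ write $\gamma=e^{-v}$ and take $r=e^{-v/3}$. Then
$$\sqrt k\,\gamma^k\le r^{2k}\sqrt{3/(2ev)},\qquad r^2/(1-r)\le3/v.$$
Since $v\ge1-\gamma$, (4.2) gives
$$\mathbb Ee^{\gamma W_T^2/2}\le1+54\pi\sqrt{\frac3{2\pi e}}\;v^{-3/2}\le73(1-\gamma)^{-3/2}.\qquad\square$$

**Proof of Theorem 2.3(ii).** For $p\in\mathbb C$ take $J=\theta\Gamma+pq$ in (3.3). The left side becomes $\mathbb Ee^{pA_T}$, and $e^{-rG}F=\mathbb E_\cdot[e^{pA_r}F(X_r)]$. The source is $F_0+pF_1$, where $F_0=\theta\Gamma u$ and $F_1=qu$. By (3.1),
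$$\|F_i(t)\|_*\le4n_\theta(t),\qquad i=0,1. \tag{4.3}$$

Put $\hat\Psi(p)=\int e^{-pa}\Psi(a)\,da$. On every vertical line,
$$\frac1{2\pi i}\int p^k\hat\Psi(p)e^{pa}\,dp=\Psi^{(k)}(a). \tag{4.4}$$
Integrate (3.3) against $\hat\Psi(p)\,dp/(2\pi i)$. The first two terms on the right are affine in $p$, so they contribute multiples of $\Psi(0)=\Psi'(0)=0$. Hence
$$\mathbb E\Psi(A_T)=\sum_{i,j=0}^1\iint_\triangle\big(F_i(s),\mathcal K_{i+j}(T-s-t)F_j(t)\big)\,ds\,dt. \tag{4.5}$$

For intervals $I,I'\subset(0,T)$, restrict one of these four integrals to $I\times I'$, take its absolute value, and integrate against $d\theta/\theta$. Call the result $R(I,I')$. Apply Lemma 3.2 and (4.3), then the Cauchy–Schwarz inequality in $\theta$ and (3.2). This gives two bounds:
$$R(I,I')\le Ce^{-b}\Big(\int_I\frac{ds}s\int_{I'}\frac{dt}t\Big)^{1/2}, \tag{4.6}$$
$$R(I,I')\le Cb^2e^{-b}\iint_{\triangle\cap(I\times I')}\frac{ds\,dt}{\sqrt{st}\,(T-s-t)}. \tag{4.7}$$

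Let $t_l=2^{-l}b^{-6}T$ and $I_l=(t_{l+1},t_l]$ for $l\ge0$. By (4.6),
$$R\big((t_0,T),(t_0,T)\big)\le Ce^{-b}\ln b,\qquad R\big(I_l,(T-2t_l,T)\big)\le Ce^{-b}\sqrt{t_l/T}.$$
If $s\in I_l$ and $t\le T-2t_l$, then $T-s-t\ge(T-t)/2$. So (4.7) gives
$$R\big(I_l,(0,T-2t_l]\big)\le Cb^2e^{-b}\sqrt{t_l/T}\,\ln(T/t_l).$$
The last two bounds sum over $l$ to at most $Ce^{-b}$. This covers the region $s\le t_0$. The remaining region, $s>t_0$ and $t\le t_0$, is treated in the same way with $s$ and $t$ exchanged. Thus
$$\int_0^\infty\mathbb E\Psi(A_T)\,\frac{d\theta}\theta\le Ce^{-b}\ln b. \tag{4.8}$$

On $[b+\frac12,b+\frac32]$ the function $\Psi$ is bounded below by a positive absolute constant. Let $x\ge3$, and sum (4.8) over $b=x^2/2-1+l$ with $l\ge0$:
$$\int_0^\infty\mathbb P\Big(A_T\ge\frac{x^2-1}2\Big)\frac{d\theta}\theta\le Ce^{-x^2/2}\ln x.$$
On $\{W_T>x\}$ put $z=\sqrt{2\theta V_T}$. Whenever $|z-x|\le1$,
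$$A_T=zW_T-z^2/2\ge(x^2-1)/2.$$
These values of $\theta$ have $d\theta/\theta$-measure $2\ln\frac{x+1}{x-1}\ge4/x$. Fubini's theorem therefore gives
$$\mathbb P(W_T>x)\le Cx\,e^{-x^2/2}\ln x.$$
Replacing $f$ by $-f$ gives the other tail. The range $x<3$ is covered by enlarging $C$. $\square$

**Proof of Theorem 2.4.** (i) Apply Lemma 3.3 with $x_0=0$ and $p_0=1$. The function $\sigma$ is a fixed function divided by $T$, so the convergence hypotheses hold as $T\to\infty$.

Take $g_n$ from Lemma 3.4 and let $f'=g_n(\sigma)\sigma'$. Then $f$ is bounded, and
$$h=\mathcal Lf=\tfrac\delta2\,g_n'(\sigma)\,\sigma'^2$$
is Lipschitz and compactly supported, with $\mu(h)=0$. Multiplying $h$ by a positive constant does not change $W_T$, so we may take $h\in\mathrm{Lip}_1$. By (3.6) and integration by parts,
$$(S_T,V_T)\Rightarrow(S(g_n),V(g_n))\qquad\text{for each fixed }n.$$
Since $\mathbb P(V(g_n)=0)\to0$, the claim follows on letting $n=n(T)$ grow slowly enough.

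(ii) Condition on $X_0>x_*$. By Laplace's method, this event has probability tending to $p_+$, and on it $(X_0-x_+)/\sqrt\delta$ is tight.

Use Lemma 3.3 with $x_0=x_+$ and $p_0=p_+$. For fixed $R$, on $|x-x_+|\le R\sqrt\delta$ we have $1/\rho=O(\sqrt\delta)$, and so $\sigma=O(1/T)$. On the other hand,
$$\sigma(x_*)=-T^{-1}\exp\big\{\big(2P(x_*)-2P(x_+)+o(1)\big)/\delta\big\}\to-\infty.$$
The convergence hypotheses of the lemma therefore hold.

Integrating Stein's equation gives $\frac\delta2\rho(x)f_0'(x)=-\int_x^\infty(h-\mu(h))\,d\mu$. Thus $f_0'=g(\sigma)\sigma'$ with
$$g(y)=-\frac{2T}{p_+}\int_{\sigma^{-1}(y)}^\infty(h-\mu(h))\,d\mu.$$
Put $h_+=p_-(h(x_+)-h(x_-))>0$. The functions $g/T$ are uniformly bounded and tend to $-2h_+1_{\{y<0\}}$ for $y\ne0$. The measures $g'(y)\,dy/(2T)$ have bounded total variation and tend vaguely to the mass $h_+$ at $0$. By (3.6),
$$\frac{S_T}T\to h_+,\qquad\frac{V_T}{T^2}\Rightarrow4h_+^2\int_{-\infty}^0\ell_y\,dy.$$

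The variable $4\int_{-\infty}^0\ell_y\,dy$ is the total bracket of a continuous martingale started at 1 and absorbed at 0. It has the law of the corresponding Brownian hitting time, which is that of $N^{-2}$. Hence $W_T\Rightarrow|N|$. Conditionally on $X_0<x_*$, the same argument gives $-|N|$. $\square$

**Proof of Theorem 2.5.** By Lemma 3.6,
$$\Big(m\eta\big(\Pi_\eta(h)-\mu_\eta(h)\big),\ m\eta\delta\,\Pi_\eta(|\nabla f_\eta|^2)\Big)\Rightarrow(S_T,V_T).$$
We have $h=\mu(h)$ almost everywhere on $\{\nabla f_0=0\}$, so this set is null. Hence $V_T>0$ almost surely, and $\mathcal W_\eta\Rightarrow W_T$. The upper bound in (2.3) now follows from Theorem 2.3(ii).

For the lower bound, take $h_T$ from Theorem 2.4(i) and replace it by $h_T(y)+a(y-\int z\,\mu(dz))$. For different $a$, the zero sets of these centered functions share at most one point. So, after rescaling, all but countably many of them are nondegenerate. As $a\to0$, the corresponding pairs $(S_T,V_T)$ converge almost surely to the pair for $h_T$. Let $\eta\to0$, then $a\to0$, then $T\to\infty$, using the portmanteau theorem at each step. $\square$

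**Proof of Theorem 2.6.** We may assume $\sqrt m\,\eta\le\delta\varepsilon^4$, since otherwise the bound is trivial. In particular $\eta\le\delta$. By Lemma 3.5 we may replace $\omega_k$ by $X_{k\eta}$ at a cost of $C_1\sqrt m\,\eta/\delta$. Put $T=m\eta$.

Outside an event of probability $C_1m\eta^2\delta^2\varepsilon^{-8}$, all $O_k$ with $k<m$ are at most $\varepsilon^2$. In that case $V_T\le e^\varepsilon T\delta\,\Pi_\eta(Y_\varepsilon)$. Since $h\in\mathrm{Lip}_1$ and $Y_\varepsilon\ge\varepsilon^2$, it follows that
$$|\mathcal W_{\eta,\varepsilon}|\le e^\varepsilon|W_T|+\frac{\eta\sum_{k<m}O_k}{\varepsilon\sqrt{T\delta}}.$$
The last term has mean at most $C_1\sqrt m\,\eta/\varepsilon$. It therefore exceeds $\varepsilon$ with probability at most $C_1\sqrt m\,\eta/\varepsilon^2$.

Each of the three error probabilities is at most $C_1\sqrt m\,\eta/(\delta\varepsilon^4)$. Finally, the law of $X$ is at most $\kappa$ times the stationary law, so Theorem 2.3(ii) applies with the factor $\kappa$. $\square$

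## 5. Proof of Lemma 3.1

Write $u=u(t)$. The first bound in (3.1) is the Cauchy–Schwarz inequality.

For the second, note that $u$ lies in the domain of $H$ and that $e^{-\theta t\|\Gamma\|_\infty}\le u\le1$. The key point is that $u$ is a supersolution:
$$Hu=e^{-tH}H1=e^{-tH}(\theta\Gamma)\ge0.$$
For real $w\in C_c^\infty$, test this inequality against $w^2/u\in H^1(\mu)$:
$$0\le(Hu,w^2/u)=H[w]-\tfrac12\|Dw-wD\ln u\|^2.$$
Consequently,
$$\|Dw+wD\ln u\|\le2\|Dw\|+\|Dw-wD\ln u\|\le3\sqrt{2H[w]}.$$
Integration by parts now gives
$$|(u\mathcal Lf,w)|=\frac12\Big|\int uDf\cdot(Dw+wD\ln u)\,d\mu\Big|\le\frac3{\sqrt2}\,\|uDf\|\sqrt{H[w]}.$$
Since $C_c^\infty$ is dense in $H^1(\mu)$, this proves (3.1).

For (3.2), extend $X$ to a stationary process on $\mathbb R$ and write $V[a,a']=\int_a^{a'}\Gamma(X_s)\,ds$. By reversibility, the past and the future are independent and identically distributed given $X_0$. Hence
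$$\|uDf\|^2=\mathbb E\big[\Gamma(X_0)e^{-\theta V[-t,t]}\big].$$
Integrate in $\theta$ and use stationarity, with the convention $0/0=0$:
$$\int_0^\infty n_\theta(t)^2\frac{d\theta}\theta=\mathbb E\frac{\Gamma(X_0)}{V[-t,t]}=\frac1t\int_0^t\mathbb E\frac{\Gamma(X_s)}{V[s-t,s+t]}\,ds.$$
For $0\le s\le t$ the last denominator is at least $V[0,t]$. So the right side is at most $1/t$. $\square$

## 6. Estimation of the kernels $\mathcal K_k$

We prove Lemma 3.2. For $p\in\mathbb C$ let $G_p=-\mathcal L-pq$. Integration by parts shows that its form is $G_p[w]=(1-p)G_0[w]+pG_1[w]$, where
$$G_0[w]=\tfrac12\|Dw\|^2,\qquad G_1[w]=\tfrac12\big\|Dw+\sqrt{2\theta}\,wDf\big\|^2.$$
For any vectors $y,z$, the sum $|y|^2+|y+z|^2$ lies between $\frac13$ and $3$ times $|y|^2+|z|^2$. Therefore
$$\tfrac13H\le G_0+G_1\le3H. \tag{6.1}$$

*a) Proof of (3.4).* Take $p=1-b^{-1}+i\tau$. Then
$$\operatorname{Re}G_p[w]\ge\frac{G_0[w]+G_1[w]}b\ge\frac{H[w]}{3b},\qquad|\operatorname{Im}G_p[w]|\le b|\tau|\operatorname{Re}G_p[w].$$
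Thus $e^{-zG_p}$ is a holomorphic family of contractions on the sector $|\arg z|<\arctan\frac1{1+b|\tau|}$. Cauchy's formula gives $\|G_pe^{-rG_p}\|\le C(1+b|\tau|)/r$. It follows that
$$H[e^{-rG_p}w]\le Cb^2(1+|\tau|)\,r^{-1}\|w\|^2.$$
The adjoint $G_{\bar p}$ satisfies the same bound. Split $e^{-rG_p}$ into two equal factors and use duality on each:
$$|(\tilde F,e^{-rG_p}F)|\le Cb^2(1+|\tau|)\,r^{-1}\|\tilde F\|_*\|F\|_*.$$
On this line, $|\hat\Psi(p)|\le Ce^{-b}(1+|\tau|)^{-5}$. Integrating as in (4.4) proves (3.4).

*b) Proof of (3.5).* Define
$$U(t,a)(x)=\int_0^t\mathbb E_x\big[\phi^{(k)}(A_{t-r}-a)\,F(r)(X_{t-r})\big]\,dr.$$
Since $\Psi^{(k)}(A)=\int\phi(a-b)\phi^{(k)}(A-a)\,da$, the integral in (3.5) equals
$$\int_0^T\!\int_b^{b+1}\phi(a-b)\,\big(\tilde F(s),U(T-s,a)\big)\,da\,ds. \tag{6.2}$$

Because $q$ is bounded, $U$ is smooth and compactly supported in $a$, with values in $L^2(\mu)$. By the Feynman–Kac formula and Fourier inversion in $a$, it solves
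$$\partial_tU-\mathcal LU=-q\,\partial_aU+\phi^{(k)}(-a)F(t),\qquad U(0,\cdot)=0.$$
The right side is bounded in $L^2(\mu)$. So $\partial_tU$ and $\mathcal LU$ are square integrable, which justifies the following energy computation.

Let $p(a)=1$ on $(0,b)$ and $p(a)=\frac12$ elsewhere. Put $\varpi(a)=\exp\big(2\int_0^ap\big)$. Multiply the equation by $\varpi U$ and integrate by parts in $a$, using $\varpi'=2p\varpi$:
$$\frac12\frac d{dt}\int\varpi\|U\|^2da+\int\varpi\,G_{p(a)}[U]\,da=\int_{-1}^0\varpi\,\phi^{(k)}(-a)\,(F(t),U)\,da.$$
We have $G_1\ge0$, and $G_{1/2}\ge H/6$ by (6.1). Set
$$\mathcal I=\int_0^T\!\int_{\mathbb R\setminus(0,b)}\varpi\,H[U]\,da\,dt<\infty.$$
Integrating the energy identity in time gives $\mathcal I\le C\,\mathcal I^{1/2}\big(\int_0^T\|F\|_*^2\big)^{1/2}$. Since $\varpi\ge e^{2b}$ on $[b,b+1]$, we obtain
$$\int_0^T\!\int_b^{b+1}H[U]\,da\,dt\le Ce^{-2b}\int_0^T\|F\|_*^2.$$
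The Cauchy–Schwarz inequality in (6.2) now gives (3.5). $\square$

## Appendix A. Proofs of Lemmas 3.3 and 3.4

**Proof of Lemma 3.3.** The function $\sigma$ is a bijection of $\mathbb R$, and $\mathcal L\sigma=0$. Hence $\sigma(X_t)=y_0+\beta_{\tau(t)}$, where $y_0=\sigma(X_0)$, $\beta$ is an independent Brownian motion, and $\tau(t)=\delta\int_0^t\sigma'(X_s)^2ds$.

Let $\Lambda_v^y$ be the jointly continuous local time of $\beta$, and put $\ell^T_y=\Lambda^{y-y_0}_{\tau(T)}$. Since $\mathcal Lf=\frac\delta2g'(\sigma)\sigma'^2$ and $\Gamma=\delta g(\sigma)^2\sigma'^2$, the occupation formula gives (3.6). It also shows that $\tau(T)$ is the unique solution $v$ of
$$\int\Lambda_v^{y-y_0}\,\nu(dy)=1.$$

Along the sequence, use a single $\beta$ and realize $y_0\to0$ almost surely. For each $v$, the left side tends to $\Lambda_v^0$, because local time is continuous and compactly supported in the space variable. Almost surely there is exactly one $v$ with $\Lambda_v^0=1$. By monotonicity, $\tau(T)$ converges to it. Joint continuity of local time gives the conclusion. $\square$

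**Proof of Lemma 3.4.** Fix $\Delta>0$ and put $y_k=k\Delta$. On $[y_k,y_{k+1})$ let $e_k(y)=1/(y_{k+1}-y)$.

Condition on $\ell_{y_k}=z\Delta>0$, and put $v(y)=\int_{y_k}^ye_k^2\ell$. Since $e_k'=e_k^2$,
$$-\frac12\int_{y_k}^ye_k\,d\ell=\frac{z+v(y)-e_k(y)\ell_y}2.$$
The left side is a continuous local martingale with bracket $v(y)$, so it is a Brownian motion in the clock $v$. It first meets the line $(z+v)/2$ exactly when $\ell$ is absorbed. If $\ell_{y_{k+1}}>0$, then $v(y)\to\infty$ and the line is never met. Absorption exactly at $y_{k+1}$ has probability zero.

By the Bachelier–Lévy formula, the meeting time has the defective density
$$\frac z2\,v^{-3/2}\,\varphi\Big(\frac{z+v}{2\sqrt v}\Big),\qquad v>0.$$
At that time, the martingale divided by the square root of its bracket equals $w=(z+v)/(2\sqrt v)$. Substitute $v=ze^{2r}$, so that $w=\sqrt z\cosh r$, and add the contributions of $\pm r$. We find that $w$ has the defective density
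$$\frac{2w\varphi(w)}{\sqrt{w^2-z}},\qquad w>\sqrt z. \tag{A.1}$$

Let $W^\Delta$ be this ratio for the interval in which $\ell$ is absorbed. Recall that $\mathbb Ee^{-\lambda\ell_y}=e^{-\lambda/(1+2\lambda y)}$. So $\ell_y$ is a sum of a Poisson number, with mean $1/(2y)$, of independent exponential variables with mean $2y$. Keeping only the term with one summand, its density at $a>0$ is at least $(4y^2)^{-1}e^{-(1+a)/(2y)}$.

Since $\int_0^{w^2}(w^2-z)^{-1/2}dz=2w$, formula (A.1) shows that the density of $W^\Delta$ at $w>0$ is at least
$$4w^2\varphi(w)\sum_{k\ge1}\frac\Delta{4y_k^2}\,e^{-(1+w^2\Delta)/(2y_k)}.$$
As $\Delta\to0$, the sum tends to $\int_0^\infty(4y^2)^{-1}e^{-1/(2y)}dy=\frac12$. The limiting lower bound $2w^2\varphi(w)$ has total mass one. Fatou's lemma and the portmanteau theorem therefore give $W^\Delta\Rightarrow\chi_3$.

It remains to approximate $W^\Delta$ by some $W(g)$. Take
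$$g=\sum_{k<n}R^ke_k\,1_{[y_k,\,y_{k+1}-\Delta/n]}.$$
If absorption occurs in the interior of one of these intervals, that interval dominates as $R\to\infty$, and $W(g)\to W^\Delta$. The probability of this event tends to one as $n\to\infty$.

Finally, $V(g)>0$ almost surely for $n\ge2$. Since $\mathbb E\ell_y=1$, both $S(\cdot)$ and $\sqrt{V(\cdot)}$ are continuous from $L^2(dy)$ to $L^2(\mathbb P)$. We may therefore replace $g$ by an approximation in $C_c^\infty(0,\infty)$. A diagonal choice completes the proof. $\square$

## Appendix B. Proofs of Lemmas 3.5 and 3.6

**Proof of Lemma 3.5.** Expanding the fourth power and using Assumptions 2.1 and 2.2 gives, for $\eta\le\eta_0$,
$$\mathbb E\big[|\omega_{k+1}|^4\mid\omega_k\big]\le(1-c_1\eta)|\omega_k|^4+C_1\eta,\qquad\mathcal L|x|^4\le-c_1|x|^4+C_1. \tag{B.1}$$
So both processes have fourth moments at most $C_1$. The bound on $O_k$ follows from (2.1) and Doob's inequality.

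We compare both processes with the Euler chain that uses the exact gradient $\nabla P$. As in [15], Girsanov's theorem bounds the relative entropy of $(X_{k\eta})_{k\le m}$ with respect to that chain by
$$\frac{L^2\eta}{2\delta}\sum_{k<m}\mathbb EO_k^2\le\frac{C_1m\eta^2}{\delta^2}.$$

For the gradient noise we use a second-order estimate of the kind introduced in [5]. Let $Z$ be centered and independent of a standard normal vector $\xi$, and put $a=\mathbb E|Z|^4$. We claim that
$$\mathrm{KL}(Z+\xi\,\|\,\xi)\le5a. \tag{B.2}$$
Convexity gives the bound $\frac12\mathbb E|Z|^2$, which suffices if $a>\frac12$. Otherwise, let $Z',Z''$ be independent copies of $Z$ conditioned on $|Z|\le1$. Then $|\mathbb EZ'|\le2a$ and $\mathbb E|Z'|^4\le2a$. Bounding relative entropy by the chi-square divergence, we get
$$\mathrm{KL}(Z'+\xi\,\|\,\xi)\le\mathbb Ee^{Z'\cdot Z''}-1\le|\mathbb EZ'|^2+\mathbb E|Z'|^4\le4a.$$
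By convexity, the part $|Z|>1$ adds at most $\frac12\mathbb E[|Z|^2;|Z|>1]\le a/2$. This proves (B.2).

Apply (B.2) at each step with $Z=\sqrt{\eta/\delta}\,(\nabla P(x)-\nabla\psi(x,\zeta))$. By the chain rule, the relative entropy of SGLD with respect to the Euler chain is at most $C_1m\eta^2/\delta^2$. Pinsker's inequality and the triangle inequality finish the proof. $\square$

**Proof of Lemma 3.6.** In this proof $c_2$ and $C_2$ are positive constants independent of $\eta$.

By (B.1), the laws $\pi_\eta$ have uniformly bounded fourth moments. By Lemma 3.5, on bounded time intervals the stationary chain is within $o(1)$ in total variation of the sampled diffusion started from $\pi_\eta$. Solutions of (2.1) depend continuously on the initial point. Hence every weak limit of $\pi_\eta$ is invariant for (2.1), and so equals $\mu$. This proves the first assertion.

For $U_0=1+|x|^2$ and small $\eta$, we have $\mathcal L_\eta U_0\le-2c_2U_0+C_2$. So the $\mu_\eta$ have uniformly bounded second moments. The diffusion $X^\eta$ generated by $\mathcal L_\eta$ can be realized by adding to (2.1) a martingale with bracket $\eta\int\Sigma(X^\eta_t)\,dt$. Gronwall's inequality and the preceding argument give $\mu_\eta\Rightarrow\mu$, and therefore $\mu_\eta(h)\to\mu(h)$.

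Normalize $f_\eta(0)=0$. Choose a closed ball $\mathcal B$ about $0$ outside which $\mathcal L_\eta U_0\le-c_2U_0$. Its hitting time $\tau$ satisfies
$$\mathbb E_x[U_0(X_t^\eta);\,t<\tau]\le e^{-c_2t}U_0(x).$$
Stop the martingale $f_\eta(X^\eta_t)-\int_0^t(h-\mu_\eta(h))(X_s^\eta)\,ds$ at $\tau$. This gives
$$|f_\eta|\le N_\eta+C_2U_0,\qquad N_\eta=\sup_{\mathcal B}|f_\eta|.$$

The operators $\mathcal L_\eta$ are elliptic with Lipschitz coefficients on each ball, uniformly in $\eta$. Suppose that $N_\eta\to\infty$ along a sequence. By interior Schauder estimates, a subsequence of $f_\eta/N_\eta$ converges in $C^2_{\rm loc}$ to a bounded function $g$ with
$$\mathcal Lg=0,\qquad g(0)=0,\qquad\sup_{\mathcal B}|g|=1.$$
This contradicts ergodicity. Thus $N_\eta$ is bounded and $(f_\eta)$ is relatively compact in $C^2_{\rm loc}$. Every limit has at most quadratic growth and solves $\mathcal Lf=h-\mu(h)$, so it equals $f_0$. $\square$
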